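# Doubly Robust Estimation of Causal Fréchet Means in Bounded Hadamard Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal effects on non-Euclidean outcomes are commonly defined by comparing Fréchet means of potential outcomes. Existing doubly robust theory for these means relies on linear identities or on bounds for the complexity of the outcome space. We show that neither is needed under non-positive curvature. Assume ignorability and positivity, and let the outcome lie in any separable Hadamard space of diameter at most one. Suppose that models fitted on independent data estimate the propensity score with uniform error at most $\varrho_\pi$, and the conditional Fréchet function with root mean squared Lipschitz error at most $\varrho_m$. Given these bounds, the mean potential outcomes can be estimated at the rate $n^{-1/2}+\varrho_\pi\varrho_m$, with a constant that does not depend on the space. For $\varrho_m\ge n^{-1/2}$, a matching minimax lower bound holds in every such space with more than one point. An estimator that knows neither bound attains the same rate whenever $\varrho_m$ is $O\{(\log\log n)^{-1/2}\}$ or is bounded away from zero. In contrast, the minimizer of the classical doubly robust objective is not consistent uniformly over these spaces, even when both nuisance functions are known. The main tool is a decomposition theorem for empirical processes that are controlled from one side only.

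## 1 Introduction

Lin, Kong and Wang (2023) defined causal effects on distribution functions through Wasserstein barycentres. They estimated these effects at the rate $n^{-1/2}+\varrho_\pi\varrho_m$, where $\varrho_\pi$ and $\varrho_m$ are the errors of the propensity and outcome models, and they left other non-linear outcome spaces open. Their analysis rests on the fact that quantile functions identify the Wasserstein space of an interval with a convex subset of a Hilbert space. Many outcome spaces have no such representation.

**Example 1 (Trees and connectivity matrices).** A treatment may alter the phylogenetic tree of the pathogens carried by a patient, or the covariance matrix of the signals in a patient's brain. The tree space of Billera et al. (2001) and the positive definite matrices with the affine-invariant metric are Hadamard spaces, that is, complete spaces of global non-positive curvature. Both are curved, tree space is also singular, and their dimensions can exceed the sample size.

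A natural proposal is to estimate the expected squared distance to each point by the method of Robins et al. (1994), and then to minimize. This objective gives negative weights to some squared distances. In a Hilbert space that is harmless, because a difference of squared distances is affine. In a curved space it can destroy convexity, which is what makes Fréchet means easy to estimate.

Earlier work avoids this difficulty in several ways. Kurisu et al. (2024) assume a law of iterated expectations for Fréchet means, which they verify in flat examples. Their Remark 2.1 notes that working with doubly robust risk functions would require further control of the risk surface. Bhattacharjee et al. (2025) assume an isometry onto a closed convex subset of a Hilbert space. Song and Zhang (2026) allow any separable metric space, but estimate probabilities of balls instead of means. The general theory of Foster and Syrgkanis (2023) needs a complexity bound, or a learner that already works for the signed objective.

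With complete data or non-negative weights, dimension-free root-$n$ bounds are known in every Hadamard space (Sturm, 2003; Escande, 2024; Boukhateb et al., 2026; Schötz, 2026). Applied to weighting or imputation, they give errors of first order in $\varrho_\pi$ or $\varrho_m$. If both nuisance errors are $n^{-1/4}$, the resulting rate is $n^{-1/4}$.

We obtain the product rate in every bounded separable Hadamard space, under ignorability and positivity and with nuisance models fitted on independent data.

First, let $\varrho_\pi$ be measured uniformly, and let $\varrho_m$ be the root mean squared Lipschitz error of the conditional Fréchet function. Given bounds on these errors, Theorem 1 attains $n^{-1/2}+\varrho_\pi\varrho_m$ with no logarithmic factor and no condition on dimension, entropy or smoothness of the space. Without such bounds, it pays one extra term, which matters only when $\varrho_m$ tends to zero extremely slowly.

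Second, Theorem 2 allows a propensity error with a known mean-square bound, at the price of adding the square of that bound to the rate. The usual $n^{-1/4}$ conditions therefore suffice for root-$n$ estimation.

Third, Theorem 3 gives a matching lower bound, and Proposition 1 shows that the classical estimator has no guarantee of this kind.

Lastly, Theorem 4 supplies a substitute for linear structure. Near a Fréchet mean, squared distances split into a part with small Rademacher complexity and a part with small $L^1$ norm. We apply the doubly robust correction to the first part only. Leaving the second part uncorrected costs exactly the order of the product term.

Section 2 gives background, Section 3 constructs the estimators, and Section 4 states their properties. Section 5 discusses limitations. All proofs are in the Supplementary Material below.

## 2 Background

### 2.1 The potential outcomes framework

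We observe $n\ge32$ independent copies of $(X,A,Y)$. Here $X$ is a covariate vector, $A\in\{0,1\}$ is the treatment, and $Y=Y(A)$ for potential outcomes $Y(0),Y(1)$ in a metric space $(\mathcal M,d)$. Let $\pi(x)=\mathrm{pr}(A=1\mid X=x)$.

**Assumption 1 (Ignorability).** For $a=0,1$, $A$ and $Y(a)$ are independent given $X$.

**Assumption 2 (Positivity).** For a known $\eta\in(0,1/2]$, $\eta\le\pi(X)\le1-\eta$ almost surely.

Throughout, $C$ denotes a constant that depends only on $\eta$ and may change between occurrences.

### 2.2 Hadamard spaces

A function $f$ is *$\kappa$-convex* if every constant-speed geodesic $(\theta_t)_{t\in[0,1]}$ satisfies
$$f(\theta_t)\le(1-t)f(\theta_0)+tf(\theta_1)-\kappa t(1-t)d^2(\theta_0,\theta_1).$$
A complete geodesic space is *Hadamard* if $d^2(\cdot,y)$ is $1$-convex for every $y$. From now on, $\mathcal M$ is a separable Hadamard space of diameter at most one, so that $d^2(\cdot,y)$ is $2$-Lipschitz. Any finite diameter can be reduced to this case by rescaling.

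We use the following standard facts (Sturm, 2003). Closed balls are convex. For $\kappa>0$, a continuous $\kappa$-convex function $f$ on a non-empty closed convex set has a unique minimizer $\nu$, and on that set
$$f(\theta)-f(\nu)\ge\kappa\, d^2(\theta,\nu).\tag{1}$$
Also, $d^2(\cdot,y)-d^2(\cdot,y')$ is $2d(y,y')$-Lipschitz.

## 3 Causal Inference in Hadamard Spaces

### 3.1 Definition and identification

The mean potential outcomes are $\mu_a=\arg\min_\theta\mathbb E\,d^2\{\theta,Y(a)\}$. Causal contrasts include the distance $d(\mu_0,\mu_1)$, the geodesic from $\mu_0$ to $\mu_1$, and, for distribution functions, the causal effect map of Lin et al. (2023). For each of them, the plug-in error is at most $d(\hat\mu_0,\mu_0)+d(\hat\mu_1,\mu_1)$. By symmetry it is enough to study $\mu=\mu_1$.

Let $K(x)$ be the law of $Y$ given $X=x$ and $A=1$. The *conditional Fréchet function* is
$$m(x,\theta)=\int d^2(\theta,y)\,K(x)(dy).$$
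Under Assumptions 1 and 2, $Y(1)$ has law $P=\mathbb E K(X)$. Hence $\mu$ minimizes $F(\theta)=\mathbb E\,m(X,\theta)$. By (1), the excess risk satisfies
$$G(\theta):=F(\theta)-F(\mu)\ge d^2(\theta,\mu).$$

Let $\hat\pi$ and $\hat m$ estimate $\pi$ and $m$, and put $R=1-A/\hat\pi(X)$. With $\mathbb P_N$ denoting the average over a batch of $N$ units, the classical doubly robust objective is
$$\hat F_{DR}(\theta)=\mathbb P_N\Big\{\frac{A}{\hat\pi(X)}\,d^2(\theta,Y)+R\,\hat m(X,\theta)\Big\}.\tag{2}$$

### 3.2 Failure of the classical estimator

**Proposition 1.** *For every $n$ there are a compact two-dimensional Hadamard space of diameter one and a randomized experiment with $\pi\equiv1/2$ that have the following property. Take $\hat\pi=\pi$, $\hat m=m$ and $N=n$. With probability at least $1-26/n$, every minimizer of (2) is at distance at least $1/10$ from $\mu$.*

The space depends on $n$, so the proposition rules out bounds that are uniform over spaces. The objective (2) is still useful for choosing from a finite list of candidates.

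### 3.3 Estimation

For $t\in\mathbb R^N$ and finite $\mathcal V\subset\mathbb R^N$, write
$$\|t\|_1=\frac1N\sum_i|t_i|,\qquad \mathcal R(\mathcal V)=\mathbb E\max_{v\in\mathcal V}\frac1N\sum_i\sigma_iv_i,$$
where the $\sigma_i$ are independent uniform signs. Near-minimizers are always chosen in a universally measurable way.

**The local update.** The inputs are a batch of $N$ units, a centre $c$, a radius $r>0$, a slack $s>0$ and a penalty $\psi$. The penalty is a non-negative combination of squared distances, with total weight $\lambda\ge0$.

(i) Let $B$ be the closed ball of radius $r$ about $c$. Put $\hat F_{OR}=\psi+\mathbb P_N\hat m(X,\cdot)$ and
$$S=\{\theta\in B:\hat F_{OR}(\theta)\le\inf\nolimits_B\hat F_{OR}+sr\}.$$

(ii) Let $t_\theta=\{\hat m(X_i,\theta)-\hat m(X_i,c)\}_{i\le N}$. Using only the covariates, choose a finite set $\mathcal V$ that minimizes, to within $sr$,
$$\mathcal K(\mathcal V)=sN^{1/2}\mathcal R(\mathcal V)+\sup_{\theta\in S}\min_{v\in\mathcal V}\|t_\theta-v\|_1 .$$
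Let $v_\theta$ be a point of $\mathcal V$ nearest to $t_\theta$ in $\|\cdot\|_1$.

(iii) Return a point that minimizes over $S$, to within $rN^{-1/2}$,
$$\hat J(\theta)=\psi(\theta)+\frac1N\sum_i\Big\{\frac{A_i}{\hat\pi(X_i)}\,d^2(\theta,Y_i)+R_i\,v_{\theta,i}\Big\}.$$

**The pilot estimators.** Split the data into parts $\mathscr D_1,\mathscr D_2,\mathscr D_3$, each of size at least $\lfloor n/3\rfloor$. Let $j_n=\lceil(\log_2n)/8\rceil$. From $\mathscr D_1$ take disjoint batches of sizes $n_j=\lfloor2^{-|j|}n/9\rfloor$ for $|j|\le j_n$.

Fix $\epsilon\ge n^{-1/2}$, $s>0$ and an arbitrary point $c_{-j_n}$. For $j=-j_n,\dots,j_n$, let $c_{j+1}$ be the local update on batch $j$ with centre $c_j$ and
$$r_j=16^{-j}\epsilon,\qquad s_j=2^{|j|}s,\qquad\psi_j=\sum_{1\le i\le j}64^i\,d^2(\cdot,c_i).$$
Call the last output $\hat\mu_{\epsilon,s}$. The stages with $j\le0$ locate $\mu$. The later stages turn accuracy in distance into accuracy in excess risk, by the recursive regularization idea of Allen-Zhu (2018) and Davis et al. (2021).

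**The weighting estimator.** Retain each unit of $\mathscr D_1$ independently with probability $\eta A/\{2\hat\pi(X)\}$. Let $\hat\mu_{IPW}$ be the sample Fréchet mean of the retained outcomes, or a fixed point if none is retained.

**The final estimator.** Compute $\hat\mu_{\epsilon,s}$ for all $\epsilon$ and $s$ in the grid $\{2^in^{-1/2}:0\le i\le\lceil\log_2n\rceil\}$. Select the one that minimizes (2) on $\mathscr D_2$. Then choose between this point and $\hat\mu_{IPW}$ by minimizing (2) on $\mathscr D_3$. The result is $\hat\mu$.

## 4 Convergence Rates

**Assumption 3 (Nuisance estimates).** The functions $\hat\pi$ and $\hat m$ are fitted on independent data, on which we condition. Moreover, $\eta\le\hat\pi\le1-\eta$, and every $\hat m(x,\cdot)$ is $\eta^{-1}$-Lipschitz.

The fitted outcome model need not be convex. Let $D(x)$ be the Lipschitz constant of $\hat m(x,\cdot)-m(x,\cdot)$, and define
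$$\varrho_\pi=\operatorname{ess\,sup}|\hat\pi(X)-\pi(X)|,\qquad\varrho_m=\{\mathbb E D^2(X)\}^{1/2}.$$

**Remark 1.** Suppose that $\mathcal M$ is a convex subset of a Hilbert space, and that $\hat m(x,\cdot)$ is the squared distance to a fitted conditional mean. Then $D(x)$ is at most twice the error of that mean, so $\varrho_m$ is controlled by the regression error used by Lin et al. (2023). In any Hadamard space, if $\hat m$ comes from a fitted conditional law $\hat K$, then $D(x)\le2W_1\{\hat K(x),K(x)\}$, where $W_1$ is the 1-Wasserstein distance.

**Theorem 1.** *Suppose that Assumptions 1–3 hold, and let $\alpha\in(0,1)$. There is a constant $C_\alpha$, depending only on $\alpha$ and $\eta$, with the following properties.*

*(i) Let $\varrho_\pi\le\bar\varrho_\pi\le1$ and $\varrho_m\le\bar\varrho_m$. For a choice of $(\epsilon,s)$ that depends only on $(n,\alpha,\eta,\bar\varrho_\pi,\bar\varrho_m)$, with probability at least $1-\alpha$,*
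$$d(\hat\mu_{\epsilon,s},\mu)\le G(\hat\mu_{\epsilon,s})^{1/2}\le C_\alpha\big(n^{-1/2}+\bar\varrho_\pi\bar\varrho_m\big).$$

*(ii) With probability at least $1-\alpha$,*
$$d(\hat\mu,\mu)\le G(\hat\mu)^{1/2}\le C_\alpha\Big[n^{-1/2}+\varrho_\pi\varrho_m+\min\Big\{\varrho_\pi,\ \varrho_m\Big(\frac{\log\log n}{n}\Big)^{1/2}\Big\}\Big].$$

**Remark 2.** The last term in (ii) is absorbed by the first two if $\varrho_m=O\{(\log\log n)^{-1/2}\}$, or if $\varrho_m$ is bounded away from zero. The single estimator $\hat\mu$ is root-$n$ consistent when either nuisance error is $O(n^{-1/2})$, whatever the other error is. It is also root-$n$ consistent when both errors decay polynomially and their product is $O(n^{-1/2})$. The space may change arbitrarily with $n$.

The next result uses the mean-square error $\|\hat\pi-\pi\|_2$, computed under the law of $X$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold, and let $\bar\varrho\ge\max\{\|\hat\pi-\pi\|_2,(n^{-1}\log n)^{1/2}\}$. Repeat the random construction of $\hat\mu_{IPW}$ independently $M=\lceil\exp(3n\bar\varrho^2/\eta)\rceil$ times on the same $\mathscr D_1$. Let $\tilde\mu$ be the repetition that minimizes (2) on $\mathscr D_2$. Then*
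$$\mathbb E\,d(\tilde\mu,\mu)\le C\big(n^{-1/2}+\bar\varrho\,\varrho_m+\bar\varrho^2\big).$$

Building candidates from many subsamples and selecting on fresh data is an idea from Hopkins et al. (2022). A union bound would charge $(n^{-1}\log M)^{1/2}\asymp\bar\varrho$ for the selection. Lemma 2 shows that here the charge is of second order.

The rate in Theorem 1(i) cannot be improved in the worst case.

**Theorem 3.** *Let $y_0,y_1\in\mathcal M$ and $\eta\le1/4$. There are $\hat\pi$ and $\hat m$ satisfying Assumption 3 with the following property. Let $0\le\bar\varrho_\pi\le1/2$ and $n^{-1/2}\le\bar\varrho_m\le1$. For every estimator $\check\mu$, some law satisfying Assumptions 1 and 2, $\varrho_\pi\le\bar\varrho_\pi$ and $\varrho_m\le\bar\varrho_m$ has*
$$\mathrm{pr}\Big\{d(\check\mu,\mu)\ge\frac{d(y_0,y_1)}{20}\big(n^{-1/2}+\bar\varrho_\pi\bar\varrho_m\big)\Big\}\ge\frac14 .$$

This is the scalar lower bound of Balakrishnan et al. (2023) and Jin and Syrgkanis (2024), placed on a geodesic. A short proof is included for completeness.

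## 5 Discussion

For given nuisance errors, estimating a mean potential outcome in a bounded Hadamard space is, up to constants, as hard as estimating it on an interval. The error $\varrho_m$ is uniform in $\theta$ and may itself be larger in a complicated space. In Theorem 1(i), however, it enters only through its product with $\varrho_\pi$.

Several questions remain. The estimators establish attainable rates and are not claimed to be computationally efficient. We do not derive limit laws. We do not know whether the term $\bar\varrho^2$ in Theorem 2 can be removed. Finally, Wasserstein spaces of multivariate distributions are not Hadamard spaces and are not covered.

# Supplementary Material

The proofs use Lemmas 1–3 of Section S4 and Theorem 4 of Section S5. Those results do not depend on Sections S1–S3. Write $u(X)=\mathbb E(R\mid X)=1-\pi(X)/\hat\pi(X)$ and $\tau=\varrho_\pi/\eta$, so that $|u|\le\tau$ almost surely.

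## S1 Proof of Proposition 1

Let $V=\{1,\dots,n^3\}\times\{-,+\}$. Form the bipartite graph that joins $v\in V$ to every subset $E\subset V$ containing $v$, and give each edge the length of a right angle. Every cycle has at least four edges, so the Euclidean cone over this graph is a Hadamard space (Bridson and Haefliger, 1999, Theorem II.3.14). Let $\mathcal M$ be the closed ball of radius $1/2$ about the apex $o$.

Let $y_v$ be the point at radius $1/2$ in direction $v$. If $\theta$ has radius $z$ and direction $w$, then
$$d^2(\theta,y_v)=z^2+\tfrac14-z\cos\angle(w,v),$$
where $\angle$ is the graph distance truncated at two right angles. For a subset $E$, the value of $\cos\angle(E,v)$ is $0$ if $v\in E$ and $-1$ otherwise.

Let $X$ be uniform on $\{1,\dots,n^3\}$, and let $Y(0)=Y(1)=y_{(X,\pm)}$ with an independent uniform sign. Permutations of $V$ induce isometries that preserve $P$. Hence $\mu$ is fixed by all of them and lies on the ray in direction $E=V$. On that ray $F=z^2+1/4$, so $\mu=o$.

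With probability at least $1-26/n$, the $X_i$ are distinct and the number $n'$ of treated units is at least $2n/5$. Then $\hat F_{DR}=\sum_vp_v\,d^2(\cdot,y_v)$ with $\sum_vp_v=1$. A control unit contributes two weights $1/(2n)$. A treated unit contributes $3/(2n)$ at its outcome and $-1/(2n)$ at the point with the opposite sign.

For $E=\{v:p_v\ge0\}$ we get $\sum_vp_v\cos\angle(E,v)=n'/(2n)\ge1/5$. Every minimizer has radius $\frac12\min\{1,\max_w\sum_vp_v\cos\angle(w,v)\}$, which is therefore at least $1/10$. ∎

## S2 Proof of Theorem 1

**Claim 1.** *Fix the centre, radius, slack and penalty of a local update. Let $\nu$ minimize $F+\psi$, and suppose that $d(c,\nu)\le r$. Then the output $\hat\nu$ satisfies*
$$\mathrm{pr}\{d(\hat\nu,\nu)>r/16\}\le C\Big\{\frac{N^{-1/2}+\varrho_m}{s}+\frac{N^{-1/2}+\varrho_\pi s}{(1+\lambda)r}\Big\}.$$

*Proof. Step 1: the set $S$.* Put $F_N=\psi+\mathbb P_Nm(X,\cdot)$ and $\bar D=\mathbb P_ND(X)$. The function $\hat F_{OR}-F_N$ is $\bar D$-Lipschitz. Lemma 1 with $\xi_i=K(X_i)$ gives
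$$F_N(\nu)-F_N(\theta)\le Z_1d(\theta,\nu)\quad(\theta\in\mathcal M),\qquad\mathbb EZ_1\le5N^{-1/2}.$$
The event $\mathcal E=\{\bar D\le s/4,\ Z_1\le s/4\}$ depends only on the covariates. By Markov's inequality, $\mathrm{pr}(\mathcal E^c)\le C(N^{-1/2}+\varrho_m)/s$.

The ball $B$ has diameter at most $2r$. On $\mathcal E$ we therefore have $\hat F_{OR}(\nu)-\hat F_{OR}(\theta)\le2r(Z_1+\bar D)\le sr$ for all $\theta\in B$. Thus on $\mathcal E$,
$$\nu\in S,\qquad\sup\nolimits_SF_N-\inf\nolimits_BF_N\le sr+2r\bar D\le2sr.\tag{S1}$$

*Step 2: on $\mathcal E$, the chosen set satisfies $\mathcal K(\mathcal V)\le Csr$.* It suffices to exhibit one set with this property. If $s>1$, the set $\{0\}$ works. Otherwise let $k=\lceil s^{-2}\rceil$, and put
$$t^*_\theta=\{m(X_i,\theta)-m(X_i,c)\}_{i\le N}\in[-2r,2r]^N\qquad(\theta\in B).$$
Note that $\|t_\theta-t_\theta^*\|_1\le\bar Dr\le sr$.

Hold the covariates fixed, and draw $I_1,\dots,I_k$ independently and uniformly from $\{1,\dots,N\}$. The function $\bar f=\psi+k^{-1}\sum_lm(X_{I_l},\cdot)$ has mean $F_N$. Let $\nu_N$ minimize $F_N$ on $B$. By (S1) and Lemma 1 applied on $B$,
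$$(F_N-\bar f)(\theta)\le(F_N-\bar f)(\nu_N)+2sr+2rZ\quad(\theta\in S),\qquad\mathbb EZ\le5k^{-1/2}\le5s.$$
The variables $(F_N-\bar f)(\nu_N)$ and $(F_N-\bar f)(c)$ are centred. Hence the quantity $\Gamma$ of Theorem 4, for $T=\{t^*_\theta:\theta\in S\}$, is at most $12sr$. Since $s/2\le k^{-1/2}\le s$, that theorem provides the required set.

*Step 3: comparison with a convex objective.* Define
$$J=(1+\tau)\psi+\mathbb P_N\Big[\frac{A}{\hat\pi(X)}\,d^2(\cdot,Y)+\{u(X)+\tau\}\,m(X,\cdot)\Big].$$
The term in brackets corresponds to the random measure $A\delta_Y/\hat\pi(X)+\{u(X)+\tau\}K(X)$. This measure is non-negative, has mass at most $3/\eta$, and has mean $(1+\tau)P$. Thus $\mathbb EJ=(1+\tau)(F+\psi)$, and Lemma 1 gives
$$J(\theta)-J(\nu)\ge(1+\lambda)d^2(\theta,\nu)-2rZ_2\quad(\theta\in B),\qquad\mathbb EZ_2\le CN^{-1/2}.\tag{S2}$$

Write $u_i=u(X_i)$. Up to a term that does not depend on $\theta$,
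$$\hat J(\theta)-J(\theta)=\frac1N\sum_i(R_i-u_i)v_{\theta,i}+\frac1N\sum_iu_i(v_{\theta,i}-t^*_{\theta,i})-\tau F_N(\theta).$$
On $\mathcal E$, the oscillations over $S$ of the last two terms are at most $C\tau sr$, by Step 2 and (S1).

Given the covariates, $\mathcal V$ is fixed, and the variables $R_i-u_i$ are independent, centred and bounded by $1/\eta$. Each is therefore dominated in convex order by $\sigma_i/\eta$. On $\mathcal E$, the conditional expected oscillation of the first term is at most $2\mathcal R(\mathcal V)/\eta\le CrN^{-1/2}$.

Finally, $\hat J(\hat\nu)\le\hat J(\nu)+rN^{-1/2}$ on $\mathcal E$, because $\nu\in S$. With (S2), this gives
$$(1+\lambda)\,\mathbb E\{d^2(\hat\nu,\nu)1_{\mathcal E}\}\le Cr(N^{-1/2}+\varrho_\pi s).$$
Markov's inequality completes the proof. ∎

**Claim 2.** *For $\epsilon\ge n^{-1/2}$ and $s>0$,*
$$\mathrm{pr}\{G(\hat\mu_{\epsilon,s})>\epsilon^2\}\le C\Big(\frac{n^{-1/2}+\varrho_m}{s}+\frac{n^{-1/2}+\varrho_\pi s}{\epsilon}\Big).\tag{S3}$$

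*Proof.* Let $\nu_j$ minimize $F+\psi_j$, so that $\nu_j=\mu$ for $j\le0$. Call stage $j$ successful if $d(c_{j+1},\nu_j)\le r_{j+1}$.

Suppose that all stages before $j$ are successful. We check that $d(c_j,\nu_j)\le r_j$. At the first stage this holds because $r_{-j_n}\ge1$. At the other stages with $j\le0$ it follows from the success of stage $j-1$. For $j\ge1$, optimality of $\nu_j$ gives
$$(F+\psi_{j-1})(\nu_j)+64^jd^2(\nu_j,c_j)\le(F+\psi_{j-1})(\nu_{j-1})+64^jr_j^2.\tag{S4}$$
Since $\nu_{j-1}$ minimizes $F+\psi_{j-1}$, it follows that $d(c_j,\nu_j)\le r_j$.

Claim 1 thus applies conditionally on the earlier batches. At stage $j$ we have $n_j\ge2^{-|j|}n/18$ and $(1+\lambda)r_j\ge4^{|j|}\epsilon$. The probability that stage $j$ is the first failure is therefore at most a constant times $2^{-|j|/2}$ times the right side of (S3). These bounds are summable over $j$.

If every stage is successful, summing (S4) and using $\psi_j\ge0$ gives
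$$G(\nu_{j_n})\le\sum_{j\ge1}64^jr_j^2=\epsilon^2/3.$$
Since $F$ is $2$-Lipschitz and $16^{-j_n}\le\epsilon$, we conclude that $G(\hat\mu_{\epsilon,s})\le\epsilon^2/3+2r_{j_n+1}\le\epsilon^2$. ∎

*Proof of part (i).* For $L\ge1$, take
$$s=L(n^{-1/2}+\bar\varrho_m),\qquad\epsilon=L^2(n^{-1/2}+\bar\varrho_\pi\bar\varrho_m).$$
The right side of (S3) is at most $C/L$. Choose $L$ so that this is at most $\alpha$. ∎

*Proof of part (ii).* Use the same formulas with $\varrho_\pi$ in place of $\bar\varrho_\pi$ and $\min(\varrho_m,1)$ in place of $\bar\varrho_m$. Since $\varrho_m\le2/\eta$, the right side of (S3) is still at most $C/L$. If $\epsilon>1$, the assertion is trivial because $G\le1$.

Otherwise $L\le n^{1/4}$, so both $\epsilon$ and $s$ lie in $[n^{-1/2},n^{1/2}]$. Rounding them up to the grid changes each by a factor of at most two. Hence, for $L$ depending only on $\alpha$ and $\eta$, with probability at least $1-\alpha/4$ some pilot has $G^{1/2}\le C_\alpha(n^{-1/2}+\varrho_\pi\varrho_m)$.

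There are at most $C\log^2n$ pilots. By Lemma 2 and Markov's inequality, outside a further event of probability $\alpha/4$ the pilot selected on $\mathscr D_2$ has
$$G^{1/2}\le C_\alpha\{n^{-1/2}+\varrho_\pi\varrho_m+\varrho_m(n^{-1}\log\log n)^{1/2}\}.$$
By Lemma 3, $G(\hat\mu_{IPW})^{1/2}\le C_\alpha(n^{-1/2}+\varrho_\pi)$ outside an event of probability $\alpha/4$. Now apply Lemma 2 on $\mathscr D_3$ with $M=2$, and use Markov's inequality once more. ∎

## S3 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Given $\mathscr D_1$, let $w$ be the law of the retained subset. Let $w^*$ be its law when $\pi$ is used in place of $\hat\pi$, and put $\chi=\sum(w^*)^2/w$.

For one unit, the chi-squared divergence between the two retention laws is at most $\eta A(\pi-\hat\pi)^2/(\pi^2\hat\pi)$. Its mean is at most $\bar\varrho^2/\eta$. By independence, $\mathbb E\chi\le\exp(n\bar\varrho^2/\eta)$.

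Suppose that a family of subsets has $w^*$-probability $x$. By the Cauchy–Schwarz inequality, its $w$-probability is at least $x^2/\chi$. The probability that all $M$ repetitions miss it is at most
$$e^{-Mx^2/\chi}\le1-x+xe^{-Mx^2/\chi}\le1-x+(\chi/M)^{1/2}.$$
Apply this to the subsets whose Fréchet mean has $G\le z$, and integrate over $z\in[0,1]$. By Lemma 3 with $\hat\pi=\pi$, the repetitions $\theta_1,\dots,\theta_M$ satisfy
$$\mathbb E\min_jG(\theta_j)\le C/n+(\mathbb E\chi/M)^{1/2}\le C/n.$$
Lemma 2 on $\mathscr D_2$, where $h\le C\bar\varrho^2$, gives the result. ∎

*Proof of Theorem 3.* Let $X$ be uniform on $[0,1]$, $Y(0)=y_0$ and $Y(1)\in\{y_0,y_1\}$. Write $p(x)=\mathrm{pr}\{Y(1)=y_1\mid X=x\}$. Take $\hat\pi=1/2$ and $\hat m(x,\cdot)=\{d^2(\cdot,y_0)+d^2(\cdot,y_1)\}/2$. Then $D\le4|p-1/2|$, and $\mu$ lies at the fraction $\mathbb Ep(X)$ of the geodesic from $y_0$ to $y_1$. We measure errors in units of $d(y_0,y_1)$.

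First take $\pi=1/2$ and $p=1/2\pm n^{-1/2}/8$. By Pinsker's inequality, the two laws of the data are within $1/2$ in total variation. Under one of them, the error is at least $n^{-1/2}/8$ with probability at least $1/4$.

Next, split $[0,1]$ into $Q$ equal cells, and let $\zeta(x)$ be an independent uniform sign on each cell. Consider the two priors
$$\pi=\frac{1+\bar\varrho_\pi\zeta}{2},\qquad p=\frac12\pm\frac{\bar\varrho_m\zeta}{8(1+\bar\varrho_\pi\zeta)}.$$
Every realization satisfies the constraints. The law of $(A,Y)$ given $X$ is affine in $\zeta(X)$, and its average is the same under both priors. The data therefore have the same law under both priors on the event that the $X_i$ fall in distinct cells.

As $Q\to\infty$, the probability of that event tends to one, and $\int_0^1p$ tends in probability to $1/2\mp\bar\varrho_\pi\bar\varrho_m/\{8(1-\bar\varrho_\pi^2)\}$. Hence, for some realization, the error is at least $\bar\varrho_\pi\bar\varrho_m/9$ with probability at least $1/4$. The larger of the two lower bounds proves the theorem. ∎

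## S4 Technical Lemmas

The first lemma is a form of the standard stability argument (Shalev-Shwartz et al., 2010; Escande, 2024).

**Lemma 1.** *Let $\xi_1,\dots,\xi_N$ be independent, identically distributed, non-negative random measures on $\mathcal M$ with mass at most $L$. Let $\psi$ be a fixed continuous $\lambda$-convex function with $\lambda\ge0$. Put $f_i=\int d^2(\cdot,y)\,\xi_i(dy)$ and $\bar f=\psi+N^{-1}\sum_if_i$. Suppose that $\nu$ minimizes $\mathbb E\bar f$ on a closed convex set $B$. Then there is a function $Z\ge0$ of $(\xi_1,\dots,\xi_N)$ with $\mathbb EZ\le5LN^{-1/2}$ such that*
$$\bar f(\theta)-\bar f(\nu)\ge\{\lambda+\mathbb E\xi_1(\mathcal M)\}\,d^2(\theta,\nu)-Z\,d(\theta,\nu)\qquad(\theta\in B).$$

*Proof.* For $\kappa>0$, let $\hat\theta$ minimize $\bar f+\kappa d^2(\cdot,\nu)$ on $B$. Let $\hat\theta^i$ be the minimizer after $\xi_i$ is replaced by an independent copy. Each $f_i$ is $2L$-Lipschitz, so adding the two inequalities (1) gives $d(\hat\theta,\hat\theta^i)\le2L/(\kappa N)$. The point $\hat\theta^i$ is independent of $f_i$ and has the law of $\hat\theta$. Hence
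$$\mathbb E\{\bar f(\hat\theta)\}\ge\mathbb E\{(\mathbb E\bar f)(\hat\theta)\}-\frac{4L^2}{\kappa N}\ge\mathbb E\bar f(\nu)-\frac{4L^2}{\kappa N}.$$

Let $Z_r=r^{-1}\sup\{\bar f(\nu)-\bar f(\theta):\theta\in B,\ d(\theta,\nu)\le r\}$. For such $\theta$ we have $\bar f(\theta)\ge\bar f(\hat\theta)-\kappa r^2$. Taking $\kappa=2L/(rN^{1/2})$ gives $\mathbb EZ_r\le4LN^{-1/2}$. By convexity, $Z_r$ increases as $r\downarrow0$, so its limit $Z_0$ obeys the same bound.

The function $\bar f$ is $\hat\kappa$-convex with $\hat\kappa=\lambda+N^{-1}\sum_i\xi_i(\mathcal M)$. Along the geodesic $(\theta_t)$ from $\nu$ to $\theta$,
$$-tZ_0\,d(\theta,\nu)\le\bar f(\theta_t)-\bar f(\nu)\le t\{\bar f(\theta)-\bar f(\nu)\}-\hat\kappa\,t(1-t)\,d^2(\theta,\nu).$$
Divide by $t$ and let $t\downarrow0$. Since $d\le1$, the lemma holds with $Z=Z_0+|\hat\kappa-\mathbb E\hat\kappa|$. ∎

The next lemma compares the signed objective with one that has non-negative weights. It uses a smooth maximum, as in Chatterjee (2005).

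**Lemma 2.** *Let $\theta_1,\dots,\theta_M$ be fixed, with $M\ge2$. Let $\hat\theta$ minimize (2) among them on a batch of size $N$. Put $h=N^{-1}\log M$ and*
$$\rho=N^{-1/2}+\|\hat\pi-\pi\|_2\,\varrho_m+\varrho_mh^{1/2}+h.$$
*Then $\mathbb E\,G(\hat\theta)^{1/2}\le C\{\rho+\min_jG(\theta_j)^{1/2}\}$.*

*Proof.* Add the point $\theta_0=\mu$. With $d_j=d(\theta_j,\mu)$ and the convention $0/0=0$, put
$$g_j(y)=\frac{d^2(\theta_j,y)-d^2(\mu,y)}{d_j},\quad\hat g_j(x)=\frac{\hat m(x,\theta_j)-\hat m(x,\mu)}{d_j},\quad f_j=\frac{Ag_j(Y)}{\hat\pi(X)}+R\,\hat g_j(X).$$
These functions are bounded by $C$, and $\hat F_{DR}(\theta_j)-\hat F_{DR}(\mu)=d_j\mathbb P_Nf_j$. Also $|\hat g_j(x)-\int g_j\,dK(x)|\le D(x)$. Writing $Pg=\int g\,dP$, we obtain
$$|\mathbb Ef_j-Pg_j|\le\mathbb E\{|u(X)|D(X)\}\le C\rho,\qquad\mathbb E(f_j-f_l)^2\le C\{P(g_j-g_l)^2+\varrho_m^2\}.\tag{S5}$$

We claim that the non-negative variable $Z'=\max_{0\le j\le M}\{-Pg_j-2(\mathbb P_Nf_j-\mathbb Ef_j)\}$ has mean at most $C\rho$.

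Take $Y_i'\sim P$ and Bernoulli variables $b_i$ with mean $\delta$, all independent of each other and of the data. Let $f_{j,i}$ be the value of $f_j$ at unit $i$. Define centred random vectors $U_i$ and $V_i$ by
$$U_{ij}=-2(f_{j,i}-\mathbb Ef_j)/N,\qquad V_{ij}=-\{b_ig_j(Y_i')/\delta-Pg_j\}/N.$$
We have $N^2\mathbb E(V_{ij}-V_{il})^2\ge(\delta^{-1}-1)P(g_j-g_l)^2$. By (S5), we can choose $\delta$, depending only on $\eta$, so that for all $j$ and $l$,
$$e^2\,\mathbb E(U_{ij}-U_{il})^2\le e^{-2}\,\mathbb E(V_{ij}-V_{il})^2+C\varrho_m^2/N^2.\tag{S6}$$

Let $\Psi(x)=\beta^{-1}\log\sum_je^{\beta x_j}$, and let $q$ be the probability vector $\nabla\Psi(x)$. If $\max_j|z_j|\le1/\beta$, every coordinate of $\nabla\Psi$ changes by a factor of at most $e^2$ along the segment from $x$ to $x+z$. Taylor's formula then gives
$$\tfrac12e^{-2}\beta\operatorname{var}_q(z)\le\Psi(x+z)-\Psi(x)-q\cdot z\le\tfrac12e^2\beta\operatorname{var}_q(z),$$
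where $\operatorname{var}_q(z)=\frac12\sum_{j,l}q_jq_l(z_j-z_l)^2$. This applies to $z=U_i$ and $z=V_i$ whenever $\beta\le N/C$.

In the vector $(-Pg_j)_j+\sum_iU_i$, replace the $U_i$ by the $V_i$ one at a time. At each step, expand $\Psi$ around the sum of the other terms, which is independent of $(U_i,V_i)$. The linear terms have mean zero, so by (S6) each replacement lowers $\mathbb E\Psi$ by at most $C\beta\varrho_m^2/N^2$. Since $\max_jx_j\le\Psi(x)\le\max_jx_j+\beta^{-1}\log(M+1)$,
$$\mathbb EZ'\le\mathbb E\max_j\Big\{-\frac1{\delta N}\sum_ib_ig_j(Y_i')\Big\}+\frac{\log(M+1)}\beta+\frac{C\beta\varrho_m^2}N.$$
The first term is at most $CN^{-1/2}$, by Lemma 1 with $\xi_i$ placing mass $b_i/\delta$ at $Y_i'$. Optimizing over $\beta\le N/C$ bounds the other two terms by $C(h+\varrho_mh^{1/2})$. This proves the claim.

Now use (S5), $d_jPg_j=G(\theta_j)$ and $d_j\le G(\theta_j)^{1/2}$. With $Z''=Z'/2+C\rho$, for every $j$,
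$$\hat F_{DR}(\theta_j)-\hat F_{DR}(\mu)\ge\tfrac12G(\theta_j)-Z''G(\theta_j)^{1/2}.$$
Let $\theta^*$ minimize $G$ among $\theta_1,\dots,\theta_M$, and put $W=\{\hat F_{DR}(\theta^*)-\hat F_{DR}(\mu)\}_+$. By (S5) and the boundedness of the $f_j$, we have $\mathbb EW\le G(\theta^*)+C\rho\,G(\theta^*)^{1/2}$. Since $\hat F_{DR}(\hat\theta)\le\hat F_{DR}(\theta^*)$, it follows that $G(\hat\theta)^{1/2}\le2Z''+(2W)^{1/2}$. Taking expectations finishes the proof. ∎

**Lemma 3.** $\mathbb E\,G(\hat\mu_{IPW})\le C(n^{-1}+\varrho_\pi^2)$.

*Proof.* Put $w=\mathbb E\{\pi(X)/\hat\pi(X)\}\in[\eta,1/\eta]$. The number $k$ of retained units is binomial with success probability $\eta w/2$, so $\mathbb E(k+1)^{-1}\le C/n$. Given $k$, the retained outcomes are independent with law $w^{-1}\mathbb E[\{\pi(X)/\hat\pi(X)\}K(X)]$. Let $\tilde F$ and $\tilde G$ be the Fréchet function and excess risk of this law.

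For $k\ge1$, replacing one outcome moves the sample Fréchet mean by at most $2/k$, by (1). The replacement argument of Lemma 1 then gives $\mathbb E\{\tilde G(\hat\mu_{IPW})\mid k\}\le4/k$. Since also $\tilde G\le1$, we get $\mathbb E\tilde G(\hat\mu_{IPW})\le C/n$.

The function $F-w\tilde F=\mathbb E\{u(X)m(X,\cdot)\}$ is $2\tau$-Lipschitz. Hence $G\le w\tilde G+2\tau G^{1/2}$, which implies $G\le2w\tilde G+4\tau^2$. ∎

## S5 Empirical Processes Controlled from One Side

Lemma 1 bounds only downward deviations of an empirical Fréchet function. Upward deviations can be of constant order, as they are in the space of Proposition 1. The known decomposition theorem for empirical processes assumes a two-sided bound (Talagrand, 2021), so we need the following version.

**Theorem 4.** *Let $T\subset[-b,b]^N$ be non-empty, with $b>0$, and let $k\ge1$. Let $I_1,\dots,I_k$ be independent and uniform on $\{1,\dots,N\}$. With $\bar t=N^{-1}\sum_it_i$, put*
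$$\Gamma=\mathbb E\sup_{t\in T}\Big(\bar t-\frac1k\sum_{l=1}^kt_{I_l}\Big).$$
*There is a finite set $\mathcal V\subset\mathbb R^N$ such that, with a universal constant $C$,*
$$(N/k)^{1/2}\,\mathcal R(\mathcal V)+\sup_{t\in T}\min_{v\in\mathcal V}\|t-v\|_1\le C(\Gamma+bk^{-1/2}).$$

We use one deep published result. It is Theorem 1.1 of Bednorz and Latała (2014), combined with the majorizing measure theorem (Talagrand, 2021).

**Bernoulli theorem.** *Let $T'\subset\mathbb R^k$ be finite and non-empty. Put $\mathfrak b(T')=\mathbb E\max_{z\in T'}\sum_l\varepsilon_lz_l$, where the $\varepsilon_l$ are independent uniform signs. There are sets $H_p\subset\mathbb R^k$, $p\ge0$, with $|H_p|\le2^{2^p}$, such that every $z\in T'$ can be written as $z=x+y$ with*
$$\sum_l|y_l|+\sum_{p\ge0}2^{p/2}\operatorname{dist}(x,H_p)\le C\,\mathfrak b(T').$$
*Here $\operatorname{dist}$ is Euclidean distance and $C$ is universal.*

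The passage from a sample to the population through a fixed measure on $T$ follows an idea of Bednorz and Martynek (2022). The use of mutual information and rate–distortion quantities in chaining follows Asadi et al. (2018) and Liu (2025).

*Proof of Theorem 4.* Rescale so that $b=1$, and put $\gamma=\Gamma+k^{-1/2}$. Passing to a finite $\gamma$-net inside $T$, we may assume that $T$ is finite. It suffices to find vectors $v_t\in[-1,1]^N$, $t\in T$, such that
$$\mathbb E\max_{t\in T}\big\{(Nk)^{-1/2}\sigma\cdot v_t+\|t-v_t\|_1\big\}\le C\gamma.$$
Indeed, dropping the second term bounds $\mathcal R$, and fixing $t$ bounds $\|t-v_t\|_1$.

The left side is the maximum of $\mathbb E\{(Nk)^{-1/2}\sigma\cdot v_t+\|t-v_t\|_1\}$ over all joint laws of $(\sigma,t)$ under which $\sigma$ is uniform. This expectation is linear in the law and convex in $(v_t)$, and both range over compact convex sets. By the minimax theorem, we may fix the joint law first.

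It is then enough to construct a random $v\in[-1,1]^N$, independent of $\sigma$ given $t$, such that
$$(Nk)^{-1/2}\,\mathbb E(\sigma\cdot v)\le C\gamma,\qquad\mathbb E\|t-v\|_1\le C\gamma,\tag{S7}$$
and to set $v_t=\mathbb E(v\mid t)$.

Let $w$ be the law of $t$, and let $t'$ be an independent copy of $t$. Choose an integer $j_0$ with $3k^{1/2}\le2^{-j_0}<6k^{1/2}$. For a vector $z$ of any length, put $\varphi_j(z)=\sum_l\min(4^jz_l^2,1)$. Then
$$\varphi_j(z+z')\le2\varphi_j(z)+2\varphi_j(z'),\qquad\varphi_j\le4\varphi_{j-1},\qquad\sum_{j\in\mathbb Z}2^{-j}\varphi_j(z)\le4\sum_l|z_l|.\tag{S8}$$

*Step 1: Bernoulli bounds on a sample.* Draw $\omega=(I_1,\dots,I_k)$ independently of everything else, and write $t|_\omega=(t_{I_l})_{l\le k}$. Put
$$W(\omega)=\mathbb E_\varepsilon\max_{t\in T}\sum_l(1+\varepsilon_l)(\bar t-t_{I_l}).$$
Given the signs, the sum is twice a sub-sum of independent centred terms. By Jensen's inequality, $\mathbb EW\le2k\Gamma$.

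Sort the points of $T$ into layers according to the value of
$$\Lambda(t)=1+\Big\lfloor k^{-1/2}\Big|\sum_l(\bar t-t_{I_l})\Big|\Big\rfloor.$$
For every $t$ we have $\mathbb E_\omega\Lambda(t)\le2$. Restrict the maximum in $W$ to a non-empty layer $\{\Lambda=a\}$, and use $|\bar t|\le1$ and $\mathbb E|\sum_l\varepsilon_l|\le k^{1/2}$. This gives
$$\mathfrak b(\{t|_\omega:\Lambda(t)=a\})\le W+2ak^{1/2}.$$
Apply the Bernoulli theorem to each layer. For every $t$, write $t|_\omega=x+y$ and $d_p=\operatorname{dist}(x,H_p)$, using the sets $H_p$ of its layer. Then
$$\sum_l|y_l|+\sum_p2^{p/2}d_p\le C\{W+2\Lambda(t)k^{1/2}\}.\tag{S9}$$

*Step 2: a description at each scale.* For $j>j_0$, let $p_j$ be the least $p\ge0$ with $4^jd_p^2\le2^p$. Let $x^j$ be a point of $H_{p_j}$ nearest to $x$. If $p_j=p\ge1$, then $2^{-j}<2^{-(p-1)/2}d_{p-1}$. Summing a geometric series for each $p$ gives
$$\sum_{j>j_0}2^{-j}2^{p_j}\le2^{-j_0}+4\sum_p2^{p/2}d_p.\tag{S10}$$

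For fixed $\omega$, attach to $t$ the label $(\Lambda,p_j,x^j)$. Give a label with layer $a$ and level $p$ the weight $2^{-a}2^{-p-1}2^{-2^p}$. These weights sum to at most one, so the label has entropy at most $\mathbb E_t(\Lambda+2^{p_j+1})$. By (S8),
$$\varphi_j(t|_\omega-x^j)\le2^{p_j+1}+2\varphi_j(y).$$

Define
$$\Phi_j^\omega=-\mathbb E_t\log\mathbb E_{t'}\exp\{-\varphi_j(t|_\omega-t'|_\omega)\}.$$
Restrict $t'$ to have the same label as $t$, and apply Jensen's inequality to its conditional law. A point drawn from this conditional law again has marginal law $w$, so (S8) gives
$$\Phi^\omega_j\le\mathbb E_t(\Lambda+2^{p_j+1})+4\,\mathbb E_t\varphi_j(t|_\omega-x^j).$$
Combining this with (S8)–(S10), and averaging over $\omega$,
$$\sum_{j>j_0}2^{-j}\,\mathbb E_\omega\Phi_j^\omega\le C(k\Gamma+k^{1/2})=Ck\gamma.$$

*Step 3: from the sample to the population.* For $z\in\mathbb R^N$, put $q_j(z)=k\varphi_j(z)/(2N)$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E_\omega\exp\{-\varphi_j(z|_\omega)\}\le\exp\{-q_j(z)\}$. The law $w$ does not depend on $\omega$, so Jensen's inequality gives, for $j>j_0$,
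$$\Phi_j:=-\mathbb E_t\log\mathbb E_{t'}\exp\{-q_j(t-t')\}\le\mathbb E_\omega\Phi_j^\omega.$$
With the convention $\Phi_{j_0}=1$, it follows that
$$\sum_{j\ge j_0}2^{-j}\Phi_j\le Ck\gamma.\tag{S11}$$

Given $(\sigma,t)$, draw points $t^j\in T$, $j>j_0$, independently, with probabilities proportional to $w(t^j)\exp\{-q_j(t-t^j)\}$. Put $t^{j_0}=0$. For $j>j_0$, the number $\Phi_j$ equals $\mathbb Eq_j(t-t^j)$ plus the mean Kullback–Leibler divergence of this conditional law from $w$. Also $q_{j_0}(t)\le1$. Writing $\mathrm{MI}$ for mutual information, we obtain
$$\mathbb Eq_j(t-t^j)\le\Phi_j\quad(j\ge j_0),\qquad\mathrm{MI}(\sigma;t^{j_0},\dots,t^j)\le\mathrm{MI}(t;t^{j_0},\dots,t^j)\le\sum_{j_0<j'\le j}\Phi_{j'}.\tag{S12}$$

*Step 4: a stopped chain.* Fix $j_1>j_0$ with $2^{-j_1}\le\gamma$. In each coordinate, follow the chain $(t^j)$ until it makes a large jump. That is, define
$$\ell_i^j=(t_i^j-t_i^{j-1})\,1\big\{|t_i^{j'}-t_i^{j'-1}|\le2^{-j'}\text{ for all }j_0<j'\le j\big\},\qquad v=\sum_{j=j_0+1}^{j_1}\ell^j.$$
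Each $v_i$ equals some $t_i^j$, so $v\in[-1,1]^N$.

We claim that
$$|t_i-v_i|\le2^{-j_1}+27\sum_{j>j_0}2^{-j}\min\{4^j(t_i-t_i^j)^2,1\}.$$
If $|t_i-t_i^j|\le2^{-j}/3$ for all $j_0\le j\le j_1$, no link is removed and $|t_i-v_i|\le2^{-j_1}$. Otherwise let $j$ be the first index at which this inequality fails. Then $j>j_0$, because $2^{-j_0}\ge3$, and all links before $j$ are kept. Thus
$$|t_i-v_i|\le2^{-(j-1)}/3+\sum_{j'\ge j}2^{-j'}\le3\cdot2^{-j},$$
while the $j$th summand in the claim is at least $2^{-j}/9$. This proves the claim.

Average over $i$ and use (S11) and (S12):
$$\mathbb E\|t-v\|_1\le\gamma+\frac{54}k\sum_{j>j_0}2^{-j}\Phi_j\le C\gamma.$$

For the other half of (S7), note that $\mathbb E\exp\{\beta\,\sigma\cdot z-\beta^2\sum_iz_i^2/2\}\le1$ for every fixed $z$ and $\beta$. The Donsker–Varadhan inequality therefore gives
$$\beta\,\mathbb E(\sigma\cdot\ell^j)\le\mathrm{MI}(\sigma;\ell^j)+\frac{\beta^2}2\,\mathbb E\sum_i(\ell_i^j)^2.$$
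The link $\ell^j$ is a function of $t^{j_0},\dots,t^j$, and $\sum_i(\ell_i^j)^2\le4^{-j}\varphi_j(t^j-t^{j-1})$. Take $\beta=2^j(k/N)^{1/2}$. By (S8) and (S12),
$$(k/N)^{1/2}\,\mathbb E(\sigma\cdot\ell^j)\le2^{-j}\Big(\sum_{j_0<j'\le j}\Phi_{j'}+2\Phi_j+8\Phi_{j-1}\Big).$$
Summing over $j$ and using (S11) gives $(k/N)^{1/2}\,\mathbb E(\sigma\cdot v)\le Ck\gamma$. This establishes (S7) and completes the proof. ∎
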